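# Optimal Regret in Stochastic Gradient Optimization: Exact Constants and the Price of Strict Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cumulative regret of optimization from noisy gradients. For strongly convex objectives, adaptive stochastic approximation has regret asymptotic to $\frac{\sigma^2}{2}\operatorname{tr}(H^{-1})\log n$, although the Hessian $H$ at the minimizer is unknown. We determine the optimal constant, under Gaussian noise, when convexity is replaced by the strict saddle property. If every saddle has a Hessian eigenvalue below $-\gamma$, the constant is $\frac{\sigma^2}{2}\sum_i\max\{1/h_i,\,2h_i/(h_i+\gamma)^2\}$, where the $h_i$ are the eigenvalues of $H$. Saddle points are therefore asymptotically free exactly when $\gamma\ge(\sqrt2-1)\lambda_{\max}(H)$. When no margin $\gamma$ is known, they double the optimal regret on every instance. An anytime Newton policy with a regression test attains the constant. We also show that a policy achieving the classical constant on even one quadratic must have regret of order nearly $\sqrt n$ on some strict saddle objective.

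## 1. Introduction

Stochastic gradient methods are often run online, so that every iterate is deployed and incurs a loss. A learner queries $x_t$, observes $\nabla f(x_t)$ plus noise of covariance $\sigma^2I$, and accumulates the regret $\sum_{t\le n}(f(x_t)-\min f)$. For a strongly convex $f$ with Hessian $H$ at its minimizer, the recursion with gain $H^{-1}/t$ has regret

$$
(1+o(1))\,\frac{\sigma^2}{2}\operatorname{tr}(H^{-1})\log n. \tag{1.1}
$$

Lai and Robbins (1979), in dimension one, and Wei (1987), in general, showed that (1.1) can be attained almost surely without knowing $H$. In this sense unknown curvature costs nothing.

Many objectives in machine learning are nonconvex but have the *strict saddle property* (Ge et al., 2015). In the version studied here, every critical point is either a nondegenerate global minimizer or has a direction of negative curvature. Under suitable conditions, stochastic gradient descent (SGD) avoids such saddles almost surely (Pemantle, 1990). Conditionally on converging to a minimizer, it satisfies the usual central limit theorem (Pelletier, 1998).

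These results leave open whether (1.1) can be attained in expectation. A run that lingers at a saddle pays a constant in every round, so even events of probability near $1/n$ matter. To our knowledge, the optimal regret constant for this class has not been determined.

**Contributions.** Suppose that every saddle has a Hessian eigenvalue below $-\gamma$, and let $h_1,\dots,h_d$ be the eigenvalues of $H$. We show that the optimal expected regret is $(C_\gamma(H)+o(1))\log n$, where

$$
C_\gamma(H)=\frac{\sigma^2}{2}\sum_{i=1}^d h_i\,q_\gamma(h_i),
\qquad
q_\gamma(h)=\max\Big\{\frac1{h^2},\frac{2}{(h+\gamma)^2}\Big\}. \tag{1.2}
$$

When there are several minimizers, the smallest of their constants applies.

1. **Upper bound.** One anytime policy attains (1.2) on every objective in the class. It needs no knowledge of the Hessian, the smoothness constants or the heights of the saddles (Theorem 4.5).
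2. **Lower bound.** No policy with subpolynomial regret on the class improves on (1.2), apart from superefficiency on a null set of minimizer locations (Theorem 5.5).
3. **Exact doubling.** For $\gamma=0$ there is no exceptional set. The optimal constant is twice (1.1) on every instance, including the convex ones (Corollary 5.6).
4. **Trade-off.** Paying $\kappa\in[1,2)$ times (1.1) on convex objectives corresponds exactly to the regret exponent $1-\kappa/2$ on strict saddle objectives (Corollary 5.7).

**Rate comparison.** Table 1 places these results beside earlier guarantees.

*Table 1. Guarantees for optimization from noisy gradients.*

| Objectives | Guarantee | Reference |
|---|---|---|
| Strongly convex | Constant (1.1), almost surely | Lai and Robbins (1979); Wei (1987) |
| Strongly convex | Worst-case regret $\Theta(\log n)$ | Hazan et al. (2007); Hazan and Kale (2014) |
| Strict saddle | Escape in polynomial time | Ge et al. (2015); Jin et al. (2021) |
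| Strict saddle | Avoidance and conditional local rates | Mertikopoulos et al. (2020) |
| Strict saddle, margin $\gamma$ | Optimal expected regret $C_\gamma(H)\log n$ | This paper |
| Strict saddle, unknown margin | Optimal expected regret $\sigma^2\operatorname{tr}(H^{-1})\log n$ | This paper |

**Paper outline.** Section 2 states the model, Section 3 defines the policy, and Section 4 bounds its regret. Section 5 proves the matching lower bound. Sections 6–8 cover related work, interpretation and open questions.

## 2. Setting and Assumptions

### 2.1 Noisy Gradient Queries

In round $t$ a policy chooses $x_t\in\mathbb R^d$ from the past observations and receives

$$
g_t=\nabla f(x_t)+\xi_t .
$$

It may be randomized and may depend on the horizon $n$. It is *anytime* if it does not use $n$. With $f^*=\inf f$, the realized and expected regrets are

$$
\mathcal R_n(f)=\sum_{t=1}^n\big(f(x_t)-f^*\big),\qquad R_n(f)=\mathbb E_f\,\mathcal R_n(f).
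$$

### 2.2 Assumptions

Fix $\gamma\in[0,\infty]$ and $\sigma>0$, both known to the policy.

- **(A1) Smoothness and localization.** $f\in C^3(\mathbb R^d)$ and $\inf_{\|x\|\ge1}f(x)>f^*$.
- **(A2) Strict saddles.** Every critical point is either a global minimizer with $\nabla^2f\succ0$, or satisfies $\lambda_{\min}(\nabla^2f)<-\gamma$.
- **(A3) Gaussian noise.** The $\xi_t$ are independent $\mathcal N(0,\sigma^2I)$.

Let $\mathcal F_\gamma$ be the class of functions satisfying (A1) and (A2). Each has finitely many minimizers, all in the open unit ball. Its other critical points, which we call saddles, may be singular or nonisolated. The largest class is $\mathcal F_0$. The class $\mathcal F_\infty$ has no saddles and contains all strongly convex functions satisfying (A1).

For example, let $M\succeq0$ have eigenvalues $1>\lambda_1>\lambda_2\ge\cdots$. The rank-one factorization objective $\frac14\|xx^\top-M\|_F^2$ belongs to $\mathcal F_\gamma$ for $\gamma<\lambda_1-\lambda_2$.

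### 2.3 Goal

For $\beta\in[0,1)$, call a policy *$\beta$-consistent* on $\mathcal F_\gamma$ if $R_n(f)\le n^{\beta+o(1)}$ for each $f\in\mathcal F_\gamma$. When $\beta=0$ we call it *consistent*. This is the requirement of Lai and Robbins (1985) for bandits. We will identify

$$
C_\gamma(f)=\min_{x^*\in\arg\min f}C_\gamma\big(\nabla^2f(x^*)\big)
$$

as the best coefficient of $\log n$ for consistent policies. A minimizer attaining this minimum is called *optimal*.

Dividing $f$ and $\gamma$ by $\sigma$, we take $\sigma=1$ in the policy and in all proofs. Matrix norms are operator norms. The constants $C,c>0$, and those in $O(\cdot)$, may depend on $f,d,\gamma$.

## 3. The Tested Newton Policy

The policy runs in epochs $k=3,4,\dots$. Epoch $k$ starts from a center $c_k$, with $c_3=0$, and uses the parameters

$$
a_k=2^{k^3},\quad b_k=16^ka_{k+1},\quad \Lambda_k=\log\frac{a_{k+1}}{a_k},\quad \varepsilon_k=\frac1{\log k},\quad r_k=e^{-\sqrt{\log k}} .
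$$

We drop the subscript $k$ when it is clear. Note that $\Lambda\asymp k^2$, $\log(b/a)=\Lambda+O(k)$ and $r=k^{-o(1)}$. Also $r=o(\varepsilon^p)$ for every fixed $p$.

**Surveys.** A *survey of size $M$* visits $c_k$ and every point of $r\mathbb Z^d$ in the unit ball. At each such point $z$, it averages $M$ observations at each of $z,z+re_1,\dots,z+re_d$. Let $\hat g$ denote these averages. Let $\hat H(z)$ be the symmetric part of the matrix with columns $(\hat g(z+re_i)-\hat g(z))/r$.

A grid point $z$ is a *candidate* if $\|\hat g(z)\|\le\sqrt r$ and $\hat H(z)\succeq\varepsilon I$. The survey returns a candidate $\hat z$ minimizing $C_\gamma(\hat H(z))$, together with the minimum value $\hat C$. If there is no candidate, it returns $\hat z=0$ and $\hat C=\infty$.

**Screening.** The epoch opens with a survey of size $k$. Put $\hat H=\hat H(c_k)$. Go to recovery unless

$$
\varepsilon I\preceq\hat H\preceq\varepsilon^{-1}I\qquad\text{and}\qquad C_\gamma(\hat H)\le\hat C+\varepsilon. \tag{3.1}
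$$

**Newton phase.** Applying $q_\gamma$ to eigenvalues, set

$$
Q=(1+\varepsilon)\,q_\gamma(\hat H),\qquad D=(Q-\hat H^{-2})^{1/2},\qquad p_t=D\zeta_t/\sqrt t ,
$$

where $\zeta_t$ cycles through the $2d$ vectors $\pm\sqrt d\,e_i$. We index the queries of this phase by a counter $t=a,\dots,b-1$. Starting from $y_a=c_k$, run

$$
x_t=y_t+p_t,\qquad S_t=\sum_{s=a}^tg_s,\qquad y_{t+1}=y_t-\frac1t\hat H^{-1}g_t. \tag{3.2}
$$

If $\|S_t\|>k^3\sqrt t$ at any step, abort the phase and go to recovery.

**Regression test.** If the phase is completed, let $c'$ be the average of its queries. With $\mathcal I=\{a_k,\dots,a_{k+1}-1\}$ and $\tilde x_t=x_t-c'$, compute

$$
J=\sum_{t\in\mathcal I}\tilde x_t\tilde x_t^\top,\qquad N=\sum_{t\in\mathcal I}(g_t-\hat H\tilde x_t)\tilde x_t^\top .
$$

*Accept* the phase, and set $c_{k+1}=c'$, if

$$
\|J-\Lambda Q\|\le\sqrt r\,\Lambda\qquad\text{and}\qquad\|N\|\le\sqrt r\,\Lambda. \tag{3.3}
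$$

Otherwise go to recovery.

**Recovery.** Run a survey of size $\lceil k^3/r^5\rceil$. From its output $\hat z$, run $b^4$ steps of SGD with step sizes $1/(\varepsilon t)$, $t=1,2,\dots$, projected onto the closed ball $B(\hat z,\varepsilon)$. The last iterate is $c_{k+1}$.

**Remark 3.1 (What the test checks).** The matrix $\hat H+NJ^{-1}$ is the least-squares slope of the gradients on the centered queries. Such regressions were used by Lai and Robbins (1981) to estimate a slope and by Ni and Huo (2026) to estimate a Hessian. Here (3.3) checks that the slope agrees with $\hat H$ and that the design is informative enough to exclude a saddle. The fluctuations of $y_t$ supply about $\Lambda H^{-2}$ of the required design $\Lambda Q$. The perturbations $p_t$ supply only the shortfall.

## 4. Regret Analysis

Fix $f\in\mathcal F_\gamma$. The lemmas below hold for all sufficiently large $k$. Statements about a phase are conditional on the history at its start and uniform over that history. Put

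$$
\rho=4\sqrt d\,k^4a_k^{-1/2},\qquad \omega=2^{-k}a_{k+1}^{-1/2},\qquad W_t=\sum_{s=a}^t\xi_s .
$$

We regard the noise of a Newton phase as drawn for all $t<b$, even if the phase aborts.

### 4.1 Linearization

**Lemma 4.1 (Confinement and linearization).**

(i) The queries of a Newton phase lie in $B(c_k,\rho)$. All queries of the policy lie in a compact ball $\mathcal X$ depending only on $d$.

(ii) Let $\|x^\circ-c_k\|\le\rho$. Replacing $\nabla f$ by its affine expansion at $x^\circ$ changes the law of the Newton phase by at most $2^{-k^3/3}$ in total variation.

(iii) The probability that the phase is completed and $\|\nabla f(c')\|>\omega$ is at most $b^{-2}$.

*Proof.* (i) Before an abort, summation by parts gives

$$
\Big\|\sum_{s=a}^t\frac{g_s}{s}\Big\|=\Big\|\frac{S_t}{t}+\sum_{s=a}^{t-1}\frac{S_s}{s(s+1)}\Big\|\le\frac{2k^3}{\sqrt a}.
$$

Also $\|\hat H^{-1}\|\le1/\varepsilon\le k$ and $\|D\|\le2/\varepsilon$. This proves the first claim for every $k\ge3$. The second follows because $\sum_k\rho_k<\infty$ and recovery places the center in $B(0,2)$.

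(ii) The two mean fields differ by $O(\rho^2)$ at each of at most $b$ queries. By the chain rule and Pinsker's inequality, the distance is $O(\sqrt b\,\rho^2)=2^{-k^3/2+O(k^2)}$.

(iii) Taylor expansion around the average $c'$ gives

$$
\nabla f(c')=\frac{S_{b-1}-W_{b-1}}{b-a}+O(\rho^2).
$$

Since $\omega\sqrt b=2^k$, both $\|S_{b-1}\|/(b-a)$ and $\rho^2$ are $o(\omega)$. The Gaussian term exceeds $\omega/2$ with probability at most $2d\exp(-c4^k)\le b^{-2}$. ∎

### 4.2 Surveys and Recovery

The minimizers are isolated critical points, so the saddles in $\mathcal X$ form a compact set. By continuity and compactness, there are $C_0\ge1$ and $c_0>0$ such that every $x\in\mathcal X$ with sufficiently small gradient satisfies

$$
\operatorname{dist}(x,\arg\min f)\le C_0\|\nabla f(x)\|
\qquad\text{or}\qquad
\lambda_{\min}(\nabla^2f(x))\le-\gamma-c_0. \tag{4.1}
$$

In the second case we call $x$ *saddle-like*. The center $c_k$ is *anchored* if it is within $C_0a_k^{-1/2}$ of a minimizer, and *well anchored* if that minimizer is optimal. A survey is *accurate* if each of its averages has error at most $r^2$.

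**Lemma 4.2 (Surveys and recovery).**

(i) The screening survey has regret at most $k^{1+o(1)}$ and is inaccurate with probability at most $k^{-20}$.

(ii) An accurate survey has $\hat H(z)=\nabla^2f(z)+O(r)$ at every visited point and $\hat C=C_\gamma(f)+O(\sqrt r)$. Its output is within $O(\sqrt r)$ of an optimal minimizer.

(iii) Recovery has expected regret at most $k^{3+o(1)}$. It makes $c_{k+1}$ well anchored with probability at least $1-b^{-2}$.

*Proof.* A survey of size $M$ forms $O(r^{-d})=k^{o(1)}$ averages. Each has error above $r^2$ with probability at most $2d\exp(-Mr^4/(2d))$. Regret per query is bounded on $\mathcal X$. This proves (i). It also shows that the recovery survey costs at most $k^{3+o(1)}$ and is inaccurate with probability at most $b^{-5}$.

The Hessian bound in (ii) is Taylor's theorem. Since $r=o(\varepsilon)$, every candidate has a positive definite true Hessian, so by (4.1) it is within $O(\sqrt r)$ of a minimizer. Conversely, a grid point nearest to any minimizer is a candidate. The rest of (ii) follows because $C_\gamma(\cdot)$ is locally Lipschitz and there are finitely many minimizers.

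For (iii), an inaccurate survey adds $O(b^4b^{-5})$ to the expected regret. After an accurate one, $B(\hat z,\varepsilon)$ contains an optimal minimizer $x^*$, and $f$ is $\varepsilon$-strongly convex on this ball. The mean squared distance $v_t$ from the SGD iterate to $x^*$ then satisfies

$$
v_{t+1}\le(1-2/t)\,v_t+C/(\varepsilon t)^2 .
$$

By induction $v_t\le C/(\varepsilon^2t)$, so these steps have expected regret $O(\varepsilon^{-2}\log b)=k^{3+o(1)}$. By Markov's inequality, the last iterate is farther than $a_{k+1}^{-1/2}$ from $x^*$ with probability $O(\varepsilon^{-2}b^{-3})$. ∎

### 4.3 The Newton Phase Near a Minimizer

**Lemma 4.3 (Cost and false alarms).** Suppose that $c_k$ is anchored.

(i) For any $\hat H$ satisfying (3.1), the Newton phase has expected regret at most $k^9$.

(ii) If $c_k$ is well anchored and the screening survey is accurate, then (3.1) holds. The phase has expected regret at most $(C_\gamma(f)+o(1))\Lambda$ and is accepted with probability at least $1-k^{-2+o(1)}$.

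*Proof.* Let $x^*$ be the nearby minimizer and $H=\nabla^2f(x^*)$. The regret of the phase is always $O(b\rho^2)=2^{O(k^2)}$. By Lemma 4.1(ii) we may therefore assume that $g_t=H(x_t-x^*)+\xi_t$. This changes the expected regret by $o(1)$ and probabilities by at most $2^{-k^3/3}$.

*Step 1: An exact identity.* Let $\delta_t=y_t-x^*$. Multiplying the update in (3.2) by $t$ and summing gives

$$
t\delta_{t+1}=(a-1)\delta_a+\sum_{s=a}^t\delta_s-\hat H^{-1}S_t,
\qquad
S_t=H\sum_{s=a}^t(\delta_s+p_s)+W_t. \tag{4.2}
$$

The $\zeta_s$ have bounded partial sums, so $\sum_{s=a}^tp_s=O(\varepsilon^{-1}a^{-1/2})$. Also $\delta_a=O(a^{-1/2})$. Eliminating $\sum_s\delta_s$ yields

$$
t\delta_{t+1}=-H^{-1}W_t+(H^{-1}-\hat H^{-1})S_t+O(\sqrt a). \tag{4.3}
$$

Query $t+1$ is made only if $\|S_t\|\le k^3\sqrt t$. Its expected regret is therefore $O(k^6\varepsilon^{-2}/t)$, and summing over $t$ proves (i).

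*Step 2: Comparison with a Gaussian sequence.* Assume now the hypotheses of (ii). Lemma 4.2(ii) gives (3.1), $\hat H=H+O(r)$ and $H^{-2}+D^2=Q+O(r)$. Continue the linear recursion up to $b$ regardless of aborts, which can only increase its quadratic cost.

Put $z_a=0$, $z_{t+1}=-H^{-1}W_t/t$ and $u_t=x_t-x^*$. Write $\|\cdot\|_2$ for the $\ell^2$ norm of a sequence over the whole phase. Equation (4.3) gives

$$
\|\delta-z\|_2\le Cr\,\|(S_t/t)\|_2+C .
$$

Hardy's inequality, applied to the second identity in (4.2), gives

$$
\|(S_t/t)\|_2\le C(\|\delta\|_2+\|z\|_2+1).
$$

Since $r\to0$, these combine to

$$
\|u-(z+p)\|_2\le C(1+r\|z\|_2). \tag{4.4}
$$

We have $\mathbb Ez_{t+1}z_{t+1}^\top=H^{-2}(t-a+1)/t^2$, and $\operatorname{Cov}(z_s,z_t)=O(1/t)$ for $s\le t$. Hence $\sum_{\mathcal I}z_tz_t^\top$ has mean $\Lambda H^{-2}+O(1)$. By the Gaussian fourth-moment formula, its entries have variance $O(\sum_{s\le t}t^{-2})=O(\Lambda)$.

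Periodicity gives $\sum_{\mathcal I}p_tp_t^\top=\Lambda D^2+O(1)$. In $\sum_{\mathcal I}z_tp_t^\top$, the coefficient of $\xi_s$ is $O(s^{-3/2})$ by summation by parts, so this sum has bounded second moment. The same statements hold over the whole phase, with $\Lambda+O(k)$ in place of $\Lambda$.

By (4.4), Minkowski's inequality and Taylor's theorem, the expected regret is at most

$$
(1+o(1))\,\tfrac12\operatorname{tr}\big(H(H^{-2}+D^2)\big)\Lambda=(C_\gamma(f)+o(1))\Lambda .
$$

*Step 3: Aborts.* Let $\bar w=\max_t\|W_t\|/\sqrt t$ and $\bar s=\max_t\|S_t\|/\sqrt t$. By (4.3),

$$
\|\delta_t\|\le C(1+\bar w+r\bar s)/\sqrt t .
$$

Substituting in (4.2) gives $\bar s\le C(1+\bar w+r\bar s)$, and hence $\bar s\le C(1+\bar w)$.

Doob's inequality on $O(k^2)$ dyadic blocks gives $\mathbb E\bar w^2=O(k^2)$. Thus $\bar w\le k^2$ with probability $1-O(k^{-2})$. On this event there is no abort, and

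$$
\sqrt{a_{k+1}}\,\|c'-x^*\|=\sqrt{a_{k+1}}\,\frac{\|H^{-1}(S_{b-1}-W_{b-1})\|}{b-a}=O(k^24^{-k}). \tag{4.5}
$$

*Step 4: The test.* The martingale $\sum_{\mathcal I}\xi_tu_t^\top$ has second moment $O(\Lambda)$. By Step 2 and Chebyshev's inequality, outside an event of probability $O(r^{-2}\Lambda^{-1})=k^{-2+o(1)}$ we have $\|z\|_2^2=O(\Lambda)$ and

$$
\sum_{\mathcal I}u_tu_t^\top=\Lambda Q+O(r\Lambda),\qquad \sum_{\mathcal I}\xi_tu_t^\top=O(r\Lambda).
$$

With (4.5), this gives $J=\Lambda Q+O(r\Lambda)$. Moreover,

$$
N=\sum_{\mathcal I}\xi_tu_t^\top+(H-\hat H)J-W_{a_{k+1}-1}(c'-x^*)^\top+H(c'-x^*)\sum_{\mathcal I}\tilde x_t^\top .
$$

The last two terms are $o(1)$, by (4.5), the bound on $\bar w$ and the Cauchy–Schwarz inequality. Hence $N=O(r\Lambda)$, and (3.3) holds. ∎

### 4.4 The Newton Phase Near a Saddle

**Lemma 4.4 (False acceptance).** The probability that the phase is accepted, $\|\nabla f(c')\|\le\omega$, and $c'$ is saddle-like is at most $e^{-(1+\varepsilon/2)\Lambda}$.

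*Proof.* Let $H'=\nabla^2f(c_k)$ and $\alpha(x)=\nabla f(c_k)+H'(x-c_k)$. The event is empty unless $H'$ has an eigenvalue at most $-\gamma-c_0/2$, which we now assume. On the event, $c'$ lies in

$$
\mathcal K=\{x:\|x-c_k\|\le\rho,\ \|\alpha(x)\|\le2\omega\}.
$$

We bound the probability of acceptance with $c'\in\mathcal K$ in the model $g_t=\alpha(x_t)+\xi_t$.

*Step 1: Covering the possible centers.* Let $j$ be the number of eigenvalues of $H'$ in $[-r,r]$. In an eigenbasis, $\mathcal K$ lies in a box with $j$ sides of length $2\rho$ and $d-j$ sides of length $4\omega/r$. Since $\rho/\omega=e^{\Lambda/2+O(k)}$, it has an $\omega$-net with at most $e^{j\Lambda/2+O(k)}$ points.

*Step 2: A likelihood ratio.* For a net point $z$, set

$$
\nu_t=\hat H(x_t-z)-\alpha(x_t),\qquad L_z=\sum_{t\in\mathcal I}\big(\nu_t^\top\xi_t-\tfrac12\|\nu_t\|^2\big),
$$

where the sum stops at an abort. The $\nu_t$ are predictable, so $\mathbb Ee^{L_z}=1$.

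Suppose that the phase is accepted with $c'\in\mathcal K$, and choose $z$ with $\|z-c'\|\le\omega$. Writing $\Delta=\hat H-H'$, we have

$$
\nu_t=\Delta\tilde x_t+\big[\hat H(c'-z)-\alpha(c')\big],\qquad
\xi_t=(g_t-\hat H\tilde x_t)+\Delta\tilde x_t-\alpha(c').
$$

The vectors $\alpha(c')$ and $\hat H(c'-z)$ are $O(\omega/\varepsilon)$ and do not depend on $t$. The terms of $L_z$ containing them have total size at most

$$
\varepsilon^{-O(1)}\,\omega\Big(\|S_{a_{k+1}-1}\|+\sqrt{a_{k+1}\operatorname{tr}J}+a_{k+1}\omega\Big)=2^{-k}k^{O(1)} .
$$

Using (3.3) and $\sqrt r\,\varepsilon^{-O(1)}=o(\varepsilon)$, we obtain

$$
L_z=\operatorname{tr}(\Delta N)+\tfrac12\operatorname{tr}(\Delta J\Delta)+o(1)\ \ge\ \tfrac{\Lambda}{2}\operatorname{tr}(\Delta Q\Delta)-o(\varepsilon\Lambda).
$$

*Step 3: Evidence in each direction.* Summing over orthonormal eigenpairs $(\lambda,v)$ of $H'$,

$$
\operatorname{tr}(\Delta Q\Delta)=(1+\varepsilon)\sum_{(\lambda,v)}v^\top(\hat H-\lambda I)^2q_\gamma(\hat H)\,v .
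$$

Every term is nonnegative. An eigenvalue $\lambda\le-\gamma-c_0/2$ contributes at least $2(1+\varepsilon)$, because $q_\gamma(h)\ge2/(h+\gamma)^2$. This eigenvalue lies outside $[-r,r]$. Each eigenvalue inside $[-r,r]$ contributes at least $(1+\varepsilon)(1-r/\varepsilon)^2\ge1$, because $q_\gamma(h)\ge h^{-2}$. Consequently

$$
L_z\ge(1+\varepsilon+j/2)\Lambda-o(\varepsilon\Lambda).
$$

The term $j\Lambda/2$ pays for the size of the net. Markov's inequality and a union bound give the probability $e^{-(1+\varepsilon)\Lambda+o(\varepsilon\Lambda)}$. Returning to the true gradient adds at most $2^{-k^3/3}$, by Lemma 4.1(ii). ∎

### 4.5 The Regret Bound

**Theorem 4.5 (Upper bound).** For every $\gamma\in[0,\infty]$, the anytime policy of Section 3 satisfies

$$
\limsup_{n\to\infty}\frac{R_n(f)}{\log n}\le C_\gamma(f)\qquad\text{for all }f\in\mathcal F_\gamma .
$$

*Proof.* *Step 1: Losing the minimizer.* Let $\pi_k$ be the probability that $c_k$ is not anchored. By (4.1), $c_{k+1}$ can fail to be anchored only if recovery fails, or an accepted $c'$ has gradient larger than $\omega$, or the event of Lemma 4.4 occurs. The last event is impossible when $c_k$ is anchored, since $\|c'-c_k\|\le\rho$. Hence

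$$
\pi_{k+1}\le e^{-(1+\varepsilon_k/2)\Lambda_k}\,\pi_k+2b_k^{-2}. \tag{4.6}
$$

Now $b_{k+1}/b_k=e^{\Lambda_k+O(k)}$ and $\varepsilon_k\Lambda_k/k\to\infty$. Therefore $b_{k+1}\pi_{k+1}\le\frac12b_k\pi_k+o(1)$, and $b_k\pi_k\to0$.

*Step 2: Choosing the minimizer.* If an accepted $c'$ is anchored at a nonoptimal minimizer, then $c_k$ was within $2\rho$ of that minimizer. An accurate screening survey would then have violated (3.1). So $c_{k+1}$ is anchored but not well anchored with probability at most $k^{-20}+b_k^{-2}$.

*Step 3: The cost of an epoch.* Screening costs at most $k^{1+o(1)}$. By Lemma 4.3 and Steps 1 and 2, the Newton phase has expected cost at most

$$
(C_\gamma(f)+o(1))\Lambda_k+O(k^9k^{-20})+O(b_k\pi_k).
$$

Recovery occurs with probability at most $k^{-2+o(1)}$, so its expected cost is at most $k^{1+o(1)}$. As $\Lambda_k\asymp k^2$, epoch $k$ costs at most $(C_\gamma(f)+o(1))\Lambda_k$.

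*Step 4: Summation.* Epoch $k$ lasts at least $a_{k+1}$ rounds. Let $K$ be the largest integer with $a_K\le n$. Only epochs $k\le K$ begin by round $n$, and

$$
\sum_{k\le K}\Lambda_k\le\log a_{K+1}=(1+o(1))\log n .
$$

The finitely many early epochs cost $O(1)$. ∎

## 5. Optimality

Let $f\in\mathcal F_\gamma$ have minimizers $x_1^*,\dots,x_m^*$, and let $(h_{ji},v_{ji})$ be orthonormal eigenpairs of $H_j=\nabla^2f(x_j^*)$. In this section $r$ is a small fixed radius, unrelated to $r_k$, and $B_j=B(x_j^*,r)$. Constants written $C$ or $c$ do not depend on $r$.

### 5.1 The Two-Hypothesis Construction

We turn a minimizer into a saddle while changing the gradient essentially in one direction only.

**Lemma 5.1 (A hidden saddle).** Let $\gamma<\infty$, fix $j,i$, and let $r$ be sufficiently small. There is $\tilde f\in\mathcal F_\gamma$, equal to $f$ outside $B_j$, with $\tilde f(x_j^*)>\min\tilde f$ and

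$$
\|\nabla\tilde f(x_j^*+\delta)-\nabla f(x_j^*+\delta)\|\le(h_{ji}+\gamma)\,|v_{ji}^\top\delta|+Cr\|\delta\|\qquad(\|\delta\|\le r). \tag{5.1}
$$

*Proof.* Use the eigenbasis of $H_j$ as coordinates. Write $h_l=h_{jl}$ and $A=h_i+\gamma+r$.

*Step 1: A symmetric double well.* Fix a smooth $\psi$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$, with $\psi'<0$ in between. For $\eta\in(0,r]$, define

$$
\phi(\delta)=\tfrac A2\,\delta_i^2\,\psi\big(\eta\log(\|\delta\|/r^2)\big),\qquad G(\delta)=\tfrac12\delta^\top H_j\delta-\phi(\delta).
$$

The function $\phi$ is smooth and vanishes for $\|\delta\|\ge r^2$. It satisfies $\|\nabla\phi(\delta)\|\le(A+C\eta)|\delta_i|$.

For $l\ne i$, $\partial_lG$ equals $\delta_l$ times a factor that is at least $h_l$. All critical points of $G$ therefore lie on the $i$th axis. On that axis,

$$
\partial_iG=\delta_i\Big[h_i-A\big(\psi+\tfrac\eta2\psi'\big)\big(\eta\log(|\delta_i|/r^2)\big)\Big].
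$$

The equation $\psi=h_i/A$ has exactly one solution, and it is simple. Fix $\eta$ so small that the same holds for $\psi+\frac\eta2\psi'$.

Then $G$ has exactly three critical points. The origin has the Hessian eigenvalue $-\gamma-r$. The other two are reflections of each other, and their Hessians are diagonal and positive definite. Their common value is $\min G=-\vartheta$, where $0<\vartheta\le Cr^4$.

*Step 2: Gluing.* Fix a smooth cutoff $\chi$ equal to $1$ on $B(0,1/2)$ and supported in the open unit ball. Set

$$
\tilde f(x_j^*+\delta)=f(x_j^*+\delta)+\chi(\delta/r)\Big[f^*+\vartheta+\tfrac12\delta^\top H_j\delta-f(x_j^*+\delta)\Big]-\phi(\delta).
$$

By Taylor's theorem, the middle term has gradient at most $Cr\|\delta\|$. This proves (5.1) and excludes critical points with $r/2\le\|\delta\|\le r$. For $\|\delta\|\le r/2$ we have $\tilde f=f^*+\vartheta+G$. The two new minima thus have value $f^*$, so (A1) and (A2) hold, and $\tilde f(x_j^*)=f^*+\vartheta$. ∎

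### 5.2 Change of Measure Between Trajectory Laws

Ni and Huo (2026) bound the divergence between SGD trajectories with equal noise and different Hessians by the summed squared distances of the iterates from the minimizer. We need the corresponding likelihood calculation for arbitrary policies, in the form used by Lai and Robbins (1985).

**Lemma 5.2.** Let $P$ and $P'$ be the laws of $n$ rounds of a policy when the observations have mean fields $\mu$ and $\mu'$. Put $\mathcal D=\sum_{t\le n}\|\mu(x_t)-\mu'(x_t)\|^2$. If $\mathcal D\le u\log n$ on an event $E$, then

$$
P(E)\le n^{u/2}e^{(\log n)^{2/3}}P'(E)+u(\log n)^{-1/3}.
$$

*Proof.* Under $P$ we have $\log(dP/dP')=M+\mathcal D/2$, where $M=\sum_t(\mu-\mu')(x_t)^\top\xi_t$. Stop this martingale just before the partial sum of $\mathcal D$ exceeds $u\log n$. The stopped martingale has variance at most $u\log n$ and equals $M$ on $E$. Split $E$ according to whether $M\le(\log n)^{2/3}$, and use Chebyshev's inequality on the other part. ∎

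### 5.3 Two Information Constraints

Let $T_j$ be the number of queries in $B_j$, and put

$$
X_{ji}=\sum_{t\le n:\,x_t\in B_j}\big(v_{ji}^\top(x_t-x_j^*)\big)^2 .
$$

Fix $\theta\in(0,1)$. For $q>0$, consider the event

$$
E_{ji}(q)=\Big\{\mathcal R_n(f)\le C_\gamma(f)\log n,\quad T_j\ge\frac n{2m},\quad X_{ji}\le(1-\theta)\,q\log n\Big\}.
$$

Quadratic growth near $x_j^*$ shows that, on this event,

$$
\sum_{t:\,x_t\in B_j}\|x_t-x_j^*\|^2\le C\log n. \tag{5.2}
$$

**Lemma 5.3 (Excluding a saddle).** Let $\gamma<\infty$, let the policy be $\beta$-consistent on $\mathcal F_\gamma$, and put $q=2(1-\beta)/(h_{ji}+\gamma)^2$. For sufficiently small $r$, $P_f(E_{ji}(q))\to0$.

*Proof.* Take $\tilde f$ from Lemma 5.1. On $E=E_{ji}(q)$, (5.2) places all but $O(\log n)$ of the $T_j$ queries in a fixed neighborhood of $x_j^*$ where $\tilde f-\min\tilde f\ge\vartheta/2$. Thus $\mathcal R_n(\tilde f)$ is at least a constant multiple of $n$ on $E$. Markov's inequality and $\beta$-consistency give $P_{\tilde f}(E)\le n^{\beta-1+o(1)}$.

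By (5.1) and (5.2), on $E$,

$$
\sqrt{\mathcal D}\le(h_{ji}+\gamma)\sqrt{X_{ji}}+Cr\sqrt{\log n}.
$$

For small $r$ this implies $\mathcal D\le(2-\theta)(1-\beta)\log n$. Lemma 5.2 now gives $P_f(E)\le n^{-\theta(1-\beta)/2+o(1)}+o(1)$. ∎

The second constraint comes from not knowing where the minimizer is. A policy can guess one location correctly, so this constraint requires a family of locations.

Choose $r_0$ so small that the balls $B(x_j^*,3r_0)$ are disjoint, lie in the open unit ball, and have $\nabla^2f\succeq cI$ on them. Let $\chi_j$ be smooth, equal to $1$ on $B(x_j^*,2r_0)$, and supported inside $B(x_j^*,3r_0)$. For $\tau=(\tau_1,\dots,\tau_m)$ in a sufficiently small ball $\mathcal T\subset\mathbb R^{md}$ around zero, define

$$
f_\tau(x)=f\Big(x-\sum_j\chi_j(x)\tau_j\Big).
$$

The inner map is a diffeomorphism that fixes a neighborhood of every saddle. Hence $f_\tau\in\mathcal F_\gamma$, its minimizers are $x_j^*+\tau_j$, and it is a translate of $f$ near each of them. In particular, $C_\gamma(f_\tau)=C_\gamma(f)$, and one radius $r$ works in Lemma 5.3 for every $\tau$. Let $E^\tau_{ji}(q)$ be the event $E_{ji}(q)$ defined with $f_\tau$ in place of $f$.

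**Lemma 5.4 (Locating the minimizer).** For every policy and sufficiently small $r$,

$$
\int_{\mathcal T}P_{f_\tau}\big(E^\tau_{ji}(h_{ji}^{-2})\big)\,d\tau\to0 .
$$

*Proof.* We adapt the volume argument of Rissanen (1984). Write $v=v_{ji}$, $h=h_{ji}$ and $E^\tau=E_{ji}^\tau(h^{-2})$. Fix all coordinates of $\tau$ except $s=v^\top\tau_j$. It suffices to prove uniform convergence of the integral over an $s$-interval of length at most $r^2$. Let $\tau^0$ correspond to a point of that interval.

*Step 1: A reference field that is flat along $v$.* Define

$$
\mu^0(x)=\begin{cases}(I-vv^\top)H_j(x-x_j^*-\tau^0_j),&\|x-x_j^*-\tau_j^0\|\le r/2,\\ \nabla f_{\tau^0}(x),&\text{otherwise,}\end{cases}
$$

and let $P^0$ be the resulting law of the trajectory.

Put $\delta=x-x_j^*-\tau_j$. Inside the ball in this definition, $\|\nabla f_\tau-\mu^0\|\le h|v^\top\delta|+Cr\|\delta\|$, because $(I-vv^\top)H_jv=0$. Outside it, the fields differ only on the support of $\chi_j$. There they differ by at most $Cr^2$, while each query has regret at least $cr^2$. So on $E^\tau$,

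$$
\sqrt{\mathcal D}\le h\sqrt{X_{ji}}+Cr\sqrt{\log n}.
$$

For small $r$ this gives $\mathcal D\le(1-\theta/2)\log n$. By Lemma 5.2, uniformly in $\tau$,

$$
P_{f_\tau}(E^\tau)\le n^{1/2-\theta/4+o(1)}P^0(E^\tau)+o(1). \tag{5.3}
$$

*Step 2: Counting locations.* On $E^\tau$, (5.2) shows that at least $n/(4m)$ queries are within $\ell=C\sqrt{(\log n)/n}$ of $x_j^*+\tau_j$. A given query has this property for a set of $s$ of length at most $2\ell$. A given trajectory therefore belongs to $E^\tau$ for a set of $s$ of length at most $8m\ell$. Hence $\int P^0(E^\tau)\,ds\le8m\ell$, and integrating (5.3) finishes the proof. ∎

### 5.4 The Lower Bound

**Theorem 5.5 (Lower bound).** Let $f\in\mathcal F_\gamma$. The policy may be randomized and may know the horizon.

(i) If it is $\beta$-consistent on $\mathcal F_\gamma$, then

$$
\liminf_{n\to\infty}\frac{R_n(f)}{\log n}\ge(1-\beta)\,\sigma^2\min_j\sum_{i=1}^d\frac{h_{ji}}{(h_{ji}+\gamma)^2}.
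$$

(ii) If it is consistent on $\mathcal F_\gamma$, then, however small the ball $\mathcal T$ is,

$$
\liminf_{n\to\infty}\ \sup_{\tau\in\mathcal T}\frac{R_n(f_\tau)}{\log n}\ge C_\gamma(f).
$$

Moreover, $\limsup_nR_n(f_\tau)/\log n\ge C_\gamma(f)$ for almost every $\tau\in\mathcal T$.

*Proof.* The function $f-f^*$ is bounded away from zero outside $\bigcup_jB_j$. For large $n$, the inequality $\mathcal R_n(f)\le C_\gamma(f)\log n$ therefore forces $T_j\ge n/(2m)$ for some $j$. Taylor's theorem gives, for each $j$,

$$
\mathcal R_n(f)\ge\frac{1-Cr}{2}\sum_ih_{ji}X_{ji}. \tag{5.4}
$$

Part (i) is trivial for $\gamma=\infty$. Otherwise, with probability tending to one, none of the events in Lemma 5.3 occurs. Then either $\mathcal R_n(f)>C_\gamma(f)\log n$, or some $j$ satisfies

$$
X_{ji}>(1-\theta)\frac{2(1-\beta)}{(h_{ji}+\gamma)^2}\log n\qquad\text{for all }i .
$$

The bound claimed in (i) is at most $C_\gamma(f)$. Apply (5.4), take expectations, and let $r$ and $\theta$ tend to zero.

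For (ii), apply Lemma 5.3 to each $f_\tau$ when $\gamma<\infty$, and use dominated convergence. Together with Lemma 5.4, this shows that $\int_{\mathcal T}P_{f_\tau}(E_{ji}^\tau(q_\gamma(h_{ji})))\,d\tau\to0$ for all $j,i$. The preceding argument then gives, for every $C'<C_\gamma(f)$,

$$
\int_{\mathcal T}P_{f_\tau}\big(\mathcal R_n(f_\tau)\le C'\log n\big)\,d\tau\to0 .
$$

This proves the first claim. Along a subsequence the integrand tends to zero almost everywhere. Letting $C'$ increase to $C_\gamma(f)$ through a countable set proves the second. ∎

Theorems 4.5 and 5.5 identify $C_\gamma(f)$ as the optimal constant for every $\gamma$. For small $\gamma$ the conclusion holds without exceptions.

**Corollary 5.6 (Exact doubling).** Let $f\in\mathcal F_\gamma$ with $\gamma\le(\sqrt2-1)\min_{j,i}h_{ji}$. Every consistent policy satisfies $\liminf_nR_n(f)/\log n\ge C_\gamma(f)$, and the policy of Section 3 has $R_n(f)/\log n\to C_\gamma(f)$. In particular, the optimal constant on $\mathcal F_0$ is

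$$
C_0(f)=\sigma^2\min_j\operatorname{tr}(H_j^{-1})=2\,C_\infty(f)\qquad\text{for every }f\in\mathcal F_0 .
$$

*Proof.* Under the stated condition, the second term attains the maximum in (1.2). Apply Theorem 5.5(i) with $\beta=0$, and Theorem 4.5. ∎

**Corollary 5.7 (Trade-off).** Let $\kappa\in[1,2)$.

(i) Suppose that a policy has $\limsup_nR_n(f)/\log n\le\kappa\,C_\infty(f)$ for one $f\in\mathcal F_0$. For each $\beta\in[0,1-\kappa/2)$, some $\tilde f\in\mathcal F_0$ has $\limsup_nR_n(\tilde f)/n^\beta=\infty$.

(ii) There is an anytime policy with $\limsup_nR_n(f)/\log n\le\kappa\,C_\infty(f)$ for every $f\in\mathcal F_\infty$, and $R_n(f)\le n^{1-\kappa/2+o(1)}$ for every $f\in\mathcal F_0$.

*Proof.* If (i) failed, the policy would be $\beta$-consistent on $\mathcal F_0$. Theorem 5.5(i) would then give $2(1-\beta)\le\kappa$, a contradiction.

For (ii), use the policy of Section 3 with $\kappa/h^2$ in place of $q_\gamma(h)$, including in the definition of $C_\gamma$. On $\mathcal F_\infty$ there are no saddle-like points, and the proof of Theorem 4.5 gives the constant $\kappa C_\infty(f)$.

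On $\mathcal F_0$, the negative eigenvalue in Step 3 of Lemma 4.4 contributes at least $\kappa(1+\varepsilon)$, and the other estimates are unchanged. The factor in (4.6) becomes $e^{-(\kappa/2)(1+\varepsilon_k/2)\Lambda_k}$, so $b_k^{\kappa/2}\pi_k\to0$. Epoch $k$ then costs $O(b_k^{1-\kappa/2})$. Finally, $b_K=n^{1+o(1)}$. ∎

## 6. Related Work

**Adaptive stochastic approximation.** The closest results are those of Lai and Robbins (1979) and Wei (1987), who attain (1.1) with estimated gains. Lai and Robbins (1981) show that the slope can be learned from the recursion's own fluctuations. Logarithmic regret for adversarial strongly convex losses is due to Hazan et al. (2007), with a stochastic lower bound by Hazan and Kale (2014).

**Saddle points.** Pemantle (1990), Brandière and Duflo (1996) and Mertikopoulos et al. (2020) prove almost sure avoidance of unstable points. Pelletier (1998) and Fort (2015) prove central limit theorems conditional on the limit point. Ge et al. (2015), Fang et al. (2019) and Jin et al. (2021) bound the number of queries needed to find an approximate local minimum. Arjevani et al. (2020) give worst-case lower bounds for that task. These works do not address the instance-dependent constant in the expected regret.

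**Curvature information in a trajectory.** Ni and Huo (2026) show that SGD with steps $t^{-\alpha}$ gathers Hessian information at rate $n^{1-\alpha}$, and that trajectory regression extracts it at the optimal rate. Belomestny et al. (2026) prove related lower bounds for inference. Those papers fix the optimizer and study estimation. Here the optimizer is free, and the need for curvature information constrains its regret.

**Instance-optimal sequential learning.** Lower bounds from consistency and change of measure originate with Lai and Robbins (1985) and were extended by Graves and Lai (1997). The pattern of estimating, testing and falling back on a conservative procedure appears in Lattimore and Szepesvári (2017). Fan and Glynn (2021) show that optimizing the regret constant makes bandit algorithms fragile, a conclusion similar in spirit to Corollary 5.7.

## 7. Discussion

### 7.1 Why the Factor Is Two

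Take $\sigma=1$, and suppose that the squared displacements along an eigendirection of curvature $h$ sum to $q\log n$. They cost $\frac12hq\log n$ in regret. They provide $\frac12(h-\lambda)^2q\log n$ of evidence against curvature $\lambda$.

Locating the minimizer to accuracy $n^{-1/2}$ requires evidence $\frac12\log n$ against $\lambda=0$. Reducing the probability of a missed saddle to $1/n$ requires evidence $\log n$ against $\lambda=-\gamma$. The same displacements serve both purposes, which explains the maximum in (1.2). The second requirement is the stronger one precisely when $\gamma<(\sqrt2-1)h$.

### 7.2 Implications for Efficient Iterates

Summing over rounds in Corollary 5.6 shows that every anytime policy consistent on $\mathcal F_0$ satisfies

$$
\limsup_{t\to\infty}\ t\,\mathbb E\big[f(x_t)-f^*\big]\ge2\,C_\infty(f)\qquad\text{for all }f\in\mathcal F_0 .
$$

Thus no stochastic Newton or adaptive-gain method using this oracle has query points that are efficient in expectation on all strict saddle objectives. The restriction does not apply to an output that is never queried, such as the average of Polyak and Juditsky (1992).

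## 8. Conclusion

We have determined the optimal logarithmic regret for strict saddle objectives observed through gradients with Gaussian noise. It equals the convex value when the saddles are known to be sufficiently sharp, and twice that value when no margin is known. Three questions remain.

1. **Finite horizons.** Our policy is built to establish the constant. Its surveys are exponential in $d$, and its lower-order terms decay slowly. A practical policy attaining (1.2) is still needed.
2. **Known smoothness constants.** Lemma 5.1 uses wells at arbitrarily small scales. A tight known bound on third derivatives could change the constant.
3. **Other noise models.** Non-Gaussian or state-dependent noise may carry additional information about curvature, and would require a different likelihood calculation.
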